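# One Separating Task Suffices: A Delay Law for In-Context Learning by One-Layer Softmax Attention on Orthonormal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is commonly attributed to the diversity of the pretraining tasks. We show that in a standard model, diversity determines only when it appears. The model is one softmax attention layer with a fixed value map, $K$ orthonormal features and noiseless labels. It is trained by population gradient descent from zero on prompts of $N$ uniformly sampled examples.

We first prove that if $N\gtrsim K^2\log N$, every pretraining distribution that tells the features apart eventually yields error $O(1/N)$ on every bounded task. The constant depends on the separation, and a single task is allowed. We then show that a shortage of tasks costs time. If the training labels of a feature lie inside the convex hull of those of the others, the model fits them without retrieval and switches to retrieval only after $\Theta(N)$ further steps, as $N$ grows. Finally, we take $m$ random tasks with independent labels from a regular symmetric law, uniform queries and $N\ge K^{11}$. For a typical feature, the delay at step size $\eta\le\sqrt K$ is
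$$\eta^{-1}N\,K^{2+o(1)}e^{-\kappa m},\qquad 2\le m\le(1-\gamma)\kappa^{-1}\log K .$$
Here $\gamma>0$ is fixed, and $\kappa$ is an explicit constant of the label law, equal to $1/2$ for Gaussian linear tasks.

## 1 Introduction

A pretrained transformer can solve an unfamiliar task from examples in its prompt (Brown et al., 2020). Experiments tie this ability to the number of pretraining tasks: with few tasks the model specializes to them, and with many it generalizes (Raventós et al., 2023). For linear attention, the transition occurs when the number of tasks is proportional to the dimension (Lu et al., 2024).

For softmax attention over feature prototypes, convergence analyses take diversity as a hypothesis. Huang et al. (2024) train on an isotropic distribution of linear tasks. Anonymous (2027), our starting point, shows that a nonlinear task distribution acts only through the covariance of its outputs on the $K$ prototypes. Its global guarantees need this covariance to be nondegenerate on all contrasts, which takes at least $K-1$ tasks. Its Appendix G.1 shows what can go wrong otherwise. On a balanced prompt, an average of wrong labels can equal the right label, and the gradient then vanishes.

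Both works treat the random class counts of a prompt as a perturbation to be controlled. We show that when tasks are scarce, this perturbation decides the outcome. We study two questions.

**Q1:** Which pretraining distributions teach softmax attention to solve every task in context?

**Q2:** How much training time does a shortage of tasks cost?

We address them for one attention layer with orthonormal prototypes, uniformly sampled contexts, a fixed value map and zero initialization.

- *Separating the classes is necessary and sufficient.* Suppose that $N\gtrsim K^2\log N$ and that no two classes receive the same label under almost every training task. Then gradient descent eventually retrieves the query's own class, up to an attention error $O(N^{-1/2})$ (Theorem 1). One task with distinct labels is enough.
- *Fitting and retrieval are separated by a delay proportional to the prompt length.* For a class inside the convex hull of the others, and for sufficiently long prompts, we bound this delay from both sides (Theorem 2). The bounds are expressed through the variance of predicting the class from the other classes. Vertices of the hull are learned in a time bounded independently of $N$.
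- *The delay decreases exponentially with the number of tasks.* For $m$ random tasks satisfying Assumption 2, uniform queries and $N\ge K^{11}$, the two bounds match up to $K^{o(1)}$ when $2\le m\le(1-\gamma)\kappa^{-1}\log K$ (Theorem 3).

The resulting trajectory is an instance of grokking (Power et al., 2022), obtained without weight decay.

## 2 Problem Setup

**Model and training.** We use the model of Anonymous (2027) with orthonormal prototypes $v_1,\dots,v_K$, where $K\ge2$. A task $f$ is drawn from a distribution $\mathcal D$. Independently, the context inputs $\mathbf x_1,\dots,\mathbf x_N$ are i.i.d. uniform on the prototypes, and the query $\mathbf x_{\rm q}$ equals $v_k$ with probability $p_k>0$. The prediction and the loss are
$$\widehat y=\frac{\sum_i\exp(\mathbf x_i^\top Q\mathbf x_{\rm q})f(\mathbf x_i)}{\sum_i\exp(\mathbf x_i^\top Q\mathbf x_{\rm q})},\qquad \mathcal L(Q)=\tfrac12\,\mathbb E\big(\widehat y-f(\mathbf x_{\rm q})\big)^2 .$$
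Training is $Q^{(t+1)}=Q^{(t)}-\eta\nabla\mathcal L(Q^{(t)})$, started at $Q^{(0)}=0$.

**One query class at a time.** Fix a class $k$ and put $s_j=v_j^\top Qv_k$. Let $L(s)$ be the loss conditioned on the query $v_k$. By orthonormality, these scores evolve on their own:
$$s^{(t+1)}=s^{(t)}-h\nabla L(s^{(t)}),\qquad h=\eta p_k .$$
Write $\pi=\operatorname{softmax}(s)$ and $\alpha=\pi_k$. Thus $\alpha$ is the attention paid to the correct class on a balanced prompt, and $\alpha_0=1/K$. A subscript $t$ denotes the value at step $t$.

**Task geometry.** Let $a_j\in L^2(\mathcal D)$ be the function $f\mapsto f(v_j)-f(v_k)$, so that $a_k=0$. Put $d_j=\|a_j\|$ and $d_*=\min_{j\ne k}d_j$. For $c\in\mathbb R^K$ define
$$\mu(c)=\sum_jc_ja_j,\qquad \Psi(c)=\sum_jc_j^2d_j^2 .$$
Let $\mathcal C$ be the set of probability vectors with $\mu(c)=0$. These are the attention patterns that fit all training tasks exactly. The retrieval pattern $e_k$ is always one of them. We also set
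$$\beta=K/N,\qquad \zeta=6K\sqrt{(\log N)/N}.$$

**Assumption 1.** (i) $0<\mathbb E_{\mathcal D}(f(v_i)-f(v_j))^2\le1$ for all $i\ne j$. (ii) $\eta p_k\le1$ for all $k$. (iii) $N\ge2$ and $\zeta\le1/10$.

The upper bound in (i) only fixes the scale of the labels. The lower bound cannot be dropped: if $a_j=0$ for some $j\neq k$, then symmetry gives $s_j=s_k$ at every step, so $\alpha\le1/2$.

## 3 A Variance Penalty and General Convergence

On a balanced prompt the loss is $\frac12\|\mu(\pi)\|^2$, which vanishes on all of $\mathcal C$. Random counts add a second term.

**Lemma 1 (Variance penalty).** *Under Assumption 1, every score vector satisfies*
$$\|\mu(\pi)\|^2+\beta\,\Psi(\pi)\le4\max\{L,N^{-2}\}. \tag{1}$$

The proof is in Appendix A. A cancellation between wrong labels is spoiled when their counts fluctuate, whereas retrieval is unaffected. Accordingly, $e_k$ is the only probability vector with $\Psi=0$. The penalty is weak and the loss is nonconvex in $s$, but gradient descent still responds to it.

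**Theorem 1 (One separating task suffices).** *Under Assumption 1, for every class $k$ and all sufficiently large $t$,*
$$1-\alpha_t\le\frac{2}{d_*\sqrt N}.$$
*At these times, the mean squared error on class-$k$ queries is at most $7/(d_*^2N)$ for every task whose prototype values lie in an interval of length one.*

The proof is in Appendix A. The test task need not be related to $\mathcal D$, and $\mathcal D$ may be a point mass.

Linear attention behaves differently. Given one task with nonzero labels, the predictor $\frac1N\sum_i(\mathbf x_i^\top Q\mathbf x_{\rm q})f(\mathbf x_i)$ is exact on every prompt when $v_j^\top Qv_k=f(v_k)/f(v_j)$. This solution stores the task, and count fluctuations do not penalize it.

## 4 The Delay between Fitting and Retrieval

We now ask when retrieval appears. Let $\mathcal P=\operatorname{conv}\{a_j:j\ne k\}$. Call class $k$ a *vertex* if $0\notin\mathcal P$. Call it *interior with radius $r>0$* if $\mathcal P$ contains the ball of radius $r$ around $0$ in $\operatorname{span}\{a_j\}$. For a single task with distinct labels, two classes are vertices and the other $K-2$ are interior.

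For an interior class, define
$$\psi=\min\{\Psi(c):c\in\mathcal C,\ c_k=0\}.$$
This is the smallest variance penalty of an exact fit that ignores the correct class. A *$\theta$-spread fit* is a vector $c^\circ\in\mathcal C$ with $c^\circ_k=\min_jc^\circ_j=\theta/K>0$. One exists with $\theta=r/2$: mix the uniform vector, with weight $\theta$, with a probability vector on $j\neq k$ that cancels its mean. Finally, let $T_{\rm fit}=\min\{t:L_t\le\ell\}$ for a chosen level $\ell$.

**Theorem 2 (Two-sided delay bounds).** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let class $k$ be interior with radius $r$, and let $c^\circ$ be a $\theta$-spread fit. Suppose that*
$$h\le\theta/C,\qquad \zeta\le\theta^2/C,\qquad N\ge64/d_*^2,\qquad \ell\ge N^{-1/2}.$$

*(a) We have $\alpha_t<3/4$ and $\alpha_t\le2/(\theta K)$ for all*
$$t\le T_{\rm fit}+\frac{N\theta^2}{C\,h\,\Psi(c^\circ)} .$$

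*(b) Let $0<\varepsilon\le1/4$. If also $\ell\le r^2/16$ and $\zeta\le r\,d_*^2\theta^4\varepsilon/(CK^2)$, then $\alpha_t\ge1-\varepsilon$ for all*
$$t\ge T_{\rm fit}+\frac{CN}{h\,\psi}\Big(\log\frac K{d_*\theta}+\frac1{K\varepsilon^2}\Big).$$

The proof is in Appendix B. It follows the quantities
$$I_c=\sum_jc_je^{-s_j}-e^{-s_k},\qquad c\in\mathcal C. \tag{2}$$
Under gradient flow on balanced prompts, each of them would stay at zero. If $\pi$ is itself an exact fit, then $I_\pi=(K\alpha-1)e^{-s_k}$, so fitting alone would leave $\alpha$ at $1/K$. With random counts, the quantities $I_c$ drift upward slowly. The slowness of this drift gives (a). Its sign keeps $\alpha$ at least of order $1/K$, which gives (b).

**Corollary 1 (Two time scales).** *Fix $K$, $p$, a distribution satisfying Assumption 1(i), an accuracy $0<\varepsilon\le1/4$ and a sufficiently small $\eta$. Let $T_{\rm gen}$ be the first time from which $\alpha_t\ge1-\varepsilon$ holds permanently. As $N\to\infty$, $T_{\rm gen}=O(1)$ for a vertex and $T_{\rm gen}=\Theta(N)$ for an interior class. In both cases, $T_{\rm fit}=O(1)$ for every fixed $\ell>0$.*

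The proof is in Appendix B. For interior classes, longer prompts therefore postpone in-context learning.

## 5 The Exchange Rate between Tasks and Time

We next evaluate Theorem 2 when $\mathcal D$ is uniform on $m$ independently drawn tasks.

**Assumption 2.** The labels $f_i(v_j)$ are i.i.d. with a fixed symmetric law $\nu$ that has a bounded density and an everywhere finite moment generating function. Its Cramér transform $\Lambda^*(x)=\sup_u\{ux-\log\mathbb E_\nu e^{uX}\}$ satisfies $-\log\nu([x,\infty))\sim\Lambda^*(x)$ as $x$ increases to the right end of the support.

Gaussian linear tasks $f(\mathbf x)=\mathbf w^\top\mathbf x$ with $\mathbf w\sim\mathcal N(0,I)$ satisfy this assumption. So do the nonlinear tasks $\operatorname{erf}(\mathbf w^\top\mathbf x/\sqrt2)$, whose labels are uniform. Put
$$\kappa=\mathbb E_\nu\Lambda^*(X)\in(0,\infty),\qquad \mathcal T=\frac{NK^2}{\eta}\,e^{-\kappa m}.$$
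In the Gaussian case, $\kappa=1/2$.

**Theorem 3 (Delay law).** *Let Assumption 2 hold and fix $\gamma\in(0,1)$. Let the queries be uniform, $0<\eta\le\sqrt K$ and $1\le m\le(1-\gamma)\kappa^{-1}\log K$. Define $T_{\rm fit}$ with $\ell=1/K$. For any given class, the following statements hold with probability tending to one over the tasks as $K\to\infty$.*

*(a) If $N\ge K^3$, then $\alpha_t\le K^{-1+\gamma}$ for all $t\le T_{\rm fit}+K^{-\gamma}\mathcal T$.*

*(b) If $N\ge K^{11}$ and $m\ge2$, then $\alpha_t\ge1-K^{-1/3}$ for all $t\ge T_{\rm fit}+K^{\gamma}\mathcal T$. For $m=1$, the same holds with $K^{1+\gamma}\mathcal T$.*

*(c) If $\nu=\mathcal N(0,1)$ and $m\le\frac1{10}\log K$, then (a) and (b) hold with $T_{\rm fit}$ replaced by $0$.*

The proof is in Appendix C. By Markov's inequality, the conclusions apply to all but a vanishing fraction of the classes.

During the delay in (a), the training loss of the class is at most $1/K$. Its loss on fresh tasks is still at least $(1-o(1))\operatorname{Var}(\nu)/2$, asymptotically that of the untrained model. After the delay, the class is predicted accurately for every bounded task.

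With an isotropic task distribution, Anonymous (2027) finds a plateau of length $\Theta(K^2/\eta)$. Theorem 3 shows that having only $m$ tasks multiplies this scale by $Ne^{-\kappa m}$, up to $K^{o(1)}$. The range of $m$ is essentially the largest possible. For $m\ge(1+\gamma)\kappa^{-1}\log K$, a typical class is a vertex, by Theorem 1.1 of Pafis (2023).

## 6 Related Work

The closest analyses are Huang et al. (2024) and Anonymous (2027). We take the model from them. From the latter we also take the observation that the correct score receives a gradient proportional to the class loss. Its cone condition, used there for a late-phase guarantee, says that every class is a vertex. Gonon et al. (2026) also note that a target in the convex hull of the other tokens allows zero squared error without concentrated attention. Our results describe training in that remaining case.

Finite task sets have been studied for linear attention (Lu et al., 2024) and through reduced models of competing circuits (Nguyen & Reddy, 2025; Gibson et al., 2026). Kim et al. (2024) observe that training on several function classes shortens plateaus. In the topic model of Cagnetta & Christensen (2026), ICL precedes specialization, which is the opposite of the order found here. Qchohi & Rossi (2026) study delayed ICL experimentally.

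The grokking theories of Lyu et al. (2024) and Boursier et al. (2025) use weight decay to drive a slow phase among interpolating solutions. In our setting, prompt sampling plays this role. That input noise acts as a regularizer is classical (Bishop, 1995).

The coordinates $e^{-s_j}$ come from the correspondence between reparameterized gradient flow and mirror descent (Amid & Warmuth, 2020; Li et al., 2022). Varre et al. (2026) use them to prove order preservation for softmax. The conservation of (2) on balanced prompts reflects the reciprocal-affine form of empirical likelihood weights (Owen, 1990). Conservation of the score sum is also used by Agarwal et al. (2021). The convex-hull threshold used in Appendix C is due to Pafis (2023), following Dyer et al. (1992).

## 7 Conclusion and Limitations

In the model studied here, with long enough prompts, any pretraining distribution that separates the classes leads to in-context retrieval. With few tasks, retrieval comes after a delay that is linear in the prompt length. For the random tasks of Theorem 3, this delay decays exponentially in the number of tasks.

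Three quantitative questions remain open. For $m=1$, our bounds leave a gap between $NK^2$ and $NK^3$. The requirement $N\ge K^{11}$ is not optimized. Outside Theorem 3(c), our bound on $T_{\rm fit}$ itself is independent of $N$ but not polynomial in $K$.

The analysis assumes orthonormal prototypes, uniform context classes, noiseless labels, zero initialization and population gradients. It does not cover the correlated geometries of Anonymous (2027). It also relies on the prediction being an attention average of prompt labels, since a direct path from the query to the output could store a single task exactly. We report no experiments.

## A Proofs for General Convergence

### A.1 Proof of Lemma 1

Let $n_j$ be the count of class $j$ in the prompt, and put
$$w_j=Kn_j/N,\qquad W=\sum_jw_j\pi_j,\qquad Y_c=\sum_jw_jc_ja_j .$$
The prediction error, viewed in $L^2(\mathcal D)$, is $R=Y_\pi/W$. Hence $L=\frac12\mathbb E\|R\|^2$, where $\mathbb E$ now averages over counts. Since $R$ is a convex combination of the $a_j$, we have $\|R\|\le1$ and $\|R-a_j\|\le1$. Also $0<W\le K$, and $\|Y_c\|\le K$ for every probability vector $c$.

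The multinomial moments are $\mathbb Ew_iw_j=1-\frac1N+\beta\mathbf 1\{i=j\}$. Therefore
$$\mathbb E\langle Y_c,Y_{c'}\rangle=\Big(1-\frac1N\Big)\langle\mu(c),\mu(c')\rangle+\beta\sum_jc_jc'_jd_j^2 . \tag{3}$$
Let $\mathcal E=\{\max_j|w_j-1|\le\zeta\}$. On this event $|W-1|\le\zeta$, and Chernoff's inequality gives
$$\mathbb P(\mathcal E^c)\le2Ke^{-\zeta^2N/(3K)}\le N^{-11K}.$$
Taking $c=c'=\pi$ in (3) yields
$$\Big(1-\frac1N\Big)\big(\|\mu(\pi)\|^2+\beta\Psi(\pi)\big)\le\mathbb E\big[W^2\|R\|^2\big]\le2.42\,L+K^2N^{-11K}.$$
Assumption 1(iii) forces $N\ge 1000K^2$, so (1) follows. □

### A.2 The update in reciprocal coordinates

Fix the counts and a direction $u\in\mathbb R^K$. Put $\tilde\pi_j=w_j\pi_j/W$ and $\bar u=\sum_j\tilde\pi_ju_j$. The first two derivatives of $R$ along $u$ are
$$\sum_j\tilde\pi_j(u_j-\bar u)(a_j-R)\qquad\text{and}\qquad\sum_j\tilde\pi_j(u_j-\bar u)^2(a_j-R).$$
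The second derivative of $\frac12\|R\|^2$ is therefore at most $2\operatorname{Var}_{\tilde\pi}(u)\le\|u\|^2$. Since $h\le1$,
$$L_{t+1}\le L_t-\tfrac h2\|\nabla L(s^{(t)})\|^2 . \tag{4}$$

The increment of $s_j$ is
$$z_j=h\pi_jg_j,\qquad g_j=\mathbb E\Big[\frac{w_j}W\langle R-a_j,R\rangle\Big].$$
It satisfies $|z_j|\le1$, $z_k\ge0$ and $\sum_jz_j=0$. By (4), the sum of $\|z\|^2$ over all steps is at most $2hL_0\le1$.

Define
$$x_j=e^{-s_j},\qquad Z=\sum_je^{s_j},\qquad\delta_t=h/Z_t,\qquad\tau_t=\sum_{i<t}\delta_i .$$
Then $\pi_j=1/(Zx_j)$ and $x_jz_j=\delta g_j$. Writing a superscript $+$ for the next step, we have $x_j^+=x_je^{-z_j}$. The score sum stays at zero, so the AM–GM inequality gives
$$\prod_jx_j=1,\qquad \sum_jx_j\ge K,\qquad Z\ge K. \tag{5}$$

**Lemma 2 (A priori bounds).** *Let $T_0=\inf\{t:L_t<N^{-2}\}$. For $t<T_0$:*

*(i) $g_k\ge L_t$.*

*(ii) $\sum_{i\le t}\delta_iL_i\le2$, and hence $\tau_{t+1}L_t\le2$.*

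*(iii) The event $\mathcal E^c$ contributes at most $N^{-4}$ in absolute value to each $g_j$, and $|g_j|\le2\sqrt{L_t}$.*

*Moreover, for $\ell\ge N^{-2}$, the number of steps with $L_t\ge\ell$ is at most*
$$\frac{2K}{h\ell}\Big(1+\frac8\ell\Big)^{K-1}. \tag{6}$$

*Proof.* Since $a_k=0$, we have $g_k\ge\frac9{11}(2L_t-\mathbb P(\mathcal E^c))\ge L_t$. This is (i).

Next, $x_k-x_k^+\ge x_kz_k/2\ge\delta_tL_t/2$. The coordinate $x_k$ starts at one and stays positive, and $L_t$ is nonincreasing. This gives (ii).

We prove (iii) by induction, together with the bound $\max_jx_j\le1+4\tau_t$. If this bound holds at step $t$, then $\max_jx_j\le1+8N^2\le N^3$ by (ii). By (5), it follows that
$$w_j/W\le1/\pi_j=Zx_j\le KN^{3K}.$$
The contribution of $\mathcal E^c$ is thus at most $KN^{-8K}\le N^{-4}$. Consequently $|g_j|\le\frac{11}9\sqrt{2L_t}+N^{-4}\le2\sqrt{L_t}$. Finally, $x_j^+-x_j\le2\delta_t|g_j|\le4\delta_t$, which closes the induction.

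If $L_t\ge\ell$, then $\tau_{t+1}\le2/\ell$. By (5), also $Z_t\le K(1+8/\ell)^{K-1}$. Each step adds $h/Z_t$ to $\tau$, so (6) follows. □

### A.3 Proof of Theorem 1

By (6), $T_0$ is finite, and by (4), $L_t<N^{-2}$ for all $t\ge T_0$. Cauchy–Schwarz gives $\Psi(\pi)\ge d_*^2(1-\alpha)^2/K$. Hence (1) yields
$$1-\alpha_t\le2/(d_*\sqrt N)\qquad(t\ge T_0). \tag{7}$$
For a test task with range at most one, the absolute error is at most $1-\tilde\pi_k$. On $\mathcal E$, this is at most $\frac{11}9(1-\alpha_t)$. The mean squared error is therefore at most $6/(d_*^2N)+\mathbb P(\mathcal E^c)\le7/(d_*^2N)$. □

## B Proofs for the Delay

### B.1 The drift of the conserved quantities

In the present notation, $I_c=\langle c,x\rangle-x_k$, and $I_c=0$ at initialization. At step $t$, put
$$B_j=\beta d_j^2\sum_{i<t}\delta_i\pi_j^{(i)},\qquad\sigma_c=\sqrt{\beta\Psi(c)\tau_t}.$$

**Lemma 3 (Drift).** *There is an absolute constant $C_0\geq 1$ such that, for all $c\in\mathcal C$ and $t\le T_0$,*
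$$\tfrac15\langle c,B\rangle-C_0\zeta(1+\sigma_c)\ \le\ I_c\ \le\ C_0(h+\zeta+\sigma_c).$$

*Proof.* Consider a step before $T_0$, and put
$$\Delta=g_k-\langle c,g\rangle=\mathbb E\Big[\frac{w_k-\langle c,w\rangle}{W}\|R\|^2+\frac{\langle Y_c,R\rangle}{W}\Big],\qquad \Gamma=\beta\sum_jc_j\pi_jd_j^2\ge0 .$$
Since $\mu(c)=0$, identity (3) gives $\Gamma=\mathbb E[W\langle Y_c,R\rangle]$ and $\mathbb E\|Y_c\|^2=\beta\Psi(c)$.

The event $\mathcal E^c$ contributes at most $2N^{-4}$ to $\Delta$, by Lemma 2(iii). It contributes at most $K^2\mathbb P(\mathcal E^c)\le N^{-4}$ to $\Gamma$. On $\mathcal E$, both $|w_k-\langle c,w\rangle|/W$ and $|W^{-1}-W|$ are at most $3\zeta$. Since $N^{-4}\le\zeta L$,
$$|\Delta-\Gamma|\le9\zeta L+5\zeta\sqrt{\beta\Psi(c)L}.$$
Also $\Gamma\le2\sqrt{\beta\Psi(c)L}$, by Cauchy–Schwarz and (1). Lemma 2(ii) gives $\sum_{i<t}\delta_i\sqrt{L_i}\le\sqrt{2\tau_t}$. Hence
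$$\sum_{i<t}\delta_i|\Delta_i-\Gamma_i|\le18\zeta(1+\sigma_c),\qquad\sum_{i<t}\delta_i\Gamma_i\le3\sigma_c . \tag{8}$$

*Upper bound.* For $|z|\le1$ we have $1-z\le e^{-z}\le1-z+z^2$. Moreover, $x_jz_j^2=\delta h\pi_jg_j^2\le4h\delta L$. Therefore
$$I_c^+-I_c\le\delta\Delta+4h\delta L .$$
Summing, and using (8) and Lemma 2(ii), proves the upper bound.

*Lower bound.* The function $F(x,b)=xe^{-b/x}$ is jointly convex on $x>0$, being the perspective of an exponential. We have $x_j^+=F(x_j,\delta g_j)$. The tangent-plane inequality at $(x_k,\delta g_k)$ reads
$$x_j^+-x_k^+\ge(1+z_k)e^{-z_k}(x_j-x_k)+e^{-z_k}\delta(g_k-g_j).$$
Averaging with weights $c_j$ gives
$$I_c^+\ge(1+z_k)e^{-z_k}I_c+e^{-z_k}\delta\Delta .$$
The factor $(1+z_k)e^{-z_k}$ lies in $[e^{-z_k^2/2},1]$, and the squares $z_k^2$ sum to at most one. Iterating therefore gives $I_c\ge\sum_{i<t}\chi_i\delta_i\Delta_i$ with coefficients $\chi_i\in[e^{-3/2},1]\subset[\frac15,1]$. Since $\Gamma_i\ge0$ and $\sum_{i<t}\delta_i\Gamma_i=\langle c,B\rangle$, the lower bound follows from (8). □

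### B.2 Proof of Theorem 2(a)

Put $C_1=16C_0^2$ and
$$\tau^\circ=\frac{\theta^2}{C_1\beta\Psi(c^\circ)} .$$
Throughout, $C$ is taken sufficiently large in terms of $C_0$.

Let $t\le T_0$ satisfy $\tau_t\le\tau^\circ$. Lemma 3 gives $I_{c^\circ}\le\theta/2$. On the other hand, $\langle c^\circ,x\rangle\ge\frac\theta K\sum_jx_j\ge\theta$ by (5), and $x_k\le1$. Therefore
$$x_k\ge\theta/2,\qquad \max_jx_j\le2K/\theta,\qquad\alpha=\frac1{Zx_k}\le\frac2{\theta K}. \tag{9}$$

Suppose that $\alpha\ge3/4$. Then $x_j\ge3x_k$ for all $j\neq k$. An interior class requires $K\ge3$, so $c_k^\circ\le1/3$. Thus $I_{c^\circ}\ge\frac43x_k>\theta/2$, a contradiction. So $\alpha<3/4$.

By (7) and $N\ge64/d_*^2$, we have $\alpha_{T_0}\ge3/4$. Hence $\tau_{T_0}>\tau^\circ$, and the conclusions above hold whenever $\tau_t\le\tau^\circ$.

Lemma 2(ii), together with $\Psi(c^\circ)\le1$ and $K/\sqrt N\le\zeta\le\theta^2/C$, gives
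$$\tau_{T_{\rm fit}}\le2/\ell\le2\sqrt N\le\tau^\circ/2 . \tag{10}$$
Each step increases $\tau$ by at most $h/K$. So $\tau_t\le\tau^\circ$ for all $t\le T_{\rm fit}+K\tau^\circ/(2h)$, which proves (a). □

### B.3 Proof of Theorem 2(b)

**Step 1: the loss controls the attention error.** At any state, let $\lambda=\|\mu(\pi)\|/r$. Since the class is interior, there are probability vectors $c^+,c^-$ supported on $j\ne k$ with
$$\lambda\mu(c^\pm)=\pm\mu(\pi),\qquad \mu(c^+)=-\mu(c^-).$$
The vector $q=\pi+\lambda c^-$ has $\mu(q)=0$. Deleting its $k$th coordinate changes neither $\mu$ nor $\Psi$, and leaves mass at least $1-\alpha$. Using $\beta\le\zeta^2\le r^2$ and (1), we obtain
$$\beta\psi(1-\alpha)^2\le\beta\Psi(q)\le2\beta\Psi(\pi)+2\beta\lambda^2\le8\max\{L,N^{-2}\}. \tag{11}$$

Put $\ell_*=\beta\psi\varepsilon^2/8$. Since $\psi\ge d_*^2/K$, the hypothesis on $\zeta$ gives $\ell_*\ge N^{-2}$. Let $T_*\le T_0$ be the first time with $L_t\le\ell_*$. By (4) and (11), $\alpha_t\ge1-\varepsilon$ for all $t\ge T_*$. It remains to count the steps in $[T_{\rm fit},T_*)$.

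**Step 2: a lower bound on the correct attention.** Fix $t$ in this interval. By (1), $\lambda\le2\sqrt{L_t}/r\le1/2$. The vectors
$$c=\frac q{1+\lambda},\qquad \tilde c=\frac{c^++c^-}2$$
belong to $\mathcal C$. Since $\langle\pi,x\rangle=K/Z=K\alpha x_k$ and $\langle c^-,x\rangle\le2\langle\tilde c,x\rangle$,
$$K\alpha x_k=(1+\lambda)\langle c,x\rangle-\lambda\langle c^-,x\rangle\ge(1-\lambda)x_k+(1+\lambda)I_c-2\lambda I_{\tilde c}.$$
Lemma 3 holds for every member of $\mathcal C$, so it applies to these two. From $\tau_tL_t\le2$ and (11) we get $\sigma_c\le4$. Likewise,
$$\lambda\sigma_{\tilde c}\le2\sqrt{\beta\tau_tL_t}/r\le3\zeta/r .$$
With $B_{\min}=\min_{j\ne k}B_j$, it follows that
$$K\alpha x_k\ge\frac{x_k}2+\frac{(1-\alpha)B_{\min}}5-15C_0\Big(\lambda h+\frac\zeta r\Big). \tag{12}$$

**Step 3: times with $\tau_t\le\tau^\circ$.** The subtracted term in (12) is at most $\theta/8$, which is at most $x_k/4$ by (9). Hence $\alpha\ge1/(4K)$ and $K/Z\ge\theta/8$. By (9), every class then has
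$$\pi_j=\frac1{Zx_j}\ge\frac{\theta^2}{16K^2}.$$

**Step 4: times with $\tau_t>\tau^\circ$.** By (10), the steps covered by Step 3 have added at least $\tau^\circ/2$ to $\tau$. Therefore
$$B_{\min}\ge\beta d_*^2\cdot\frac{\tau^\circ}2\cdot\frac{\theta^2}{16K^2}\ge b:=\frac{d_*^2\theta^4}{32C_1K^2}.$$
Also $L_t\le2/\tau^\circ$, so $\lambda\le\sqrt{8C_1}\,\zeta/(\theta r)$. Since $h\le\theta$, the subtracted term in (12) is at most an absolute constant times $\zeta/r$. By the hypothesis on $\zeta$, it is at most $b/20$. If $\alpha\le1/2$, then (12) gives
$$K\alpha x_k\ge x_k/2+b/20 .$$

Together with Step 3 and (9), this shows that every $t\in[T_{\rm fit},T_*)$ with $\alpha_t\le1/2$ satisfies
$$\alpha_t\ge\frac1{4K},\qquad s_k\le\log\frac{10K}b . \tag{13}$$

**Step 5: counting.** At a step with $\alpha_t\le1/2$, inequality (11) gives $L_t\ge\beta\psi/32$. By Lemma 2(i) and (13), the score $s_k$ then increases by
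$$h\alpha g_k\ge\frac{h\psi}{128N}.$$
This score starts at zero and never decreases. By (13), there are at most $1+128N\log(10K/b)/(h\psi)$ such steps.

At a step with $\alpha_t>1/2$, inequality (4) and Lemma 2(i) give $L_{t+1}\le L_t-hL_t^2/8$. Thus $1/L$ increases by at least $h/8$. There are at most $1+8/(h\ell_*)=1+64N/(hK\psi\varepsilon^2)$ such steps before $T_*$. Adding the two counts proves (b). □

### B.4 Proof of Corollary 1

For fixed $\ell$, the bound (6) does not depend on $N$. This gives $T_{\rm fit}=O(1)$.

For a vertex, let $\Delta_0=\operatorname{dist}(0,\mathcal P)>0$. Then $\|\mu(\pi)\|\ge\Delta_0(1-\alpha)$. For large $N$, inequality (1) gives $\alpha\ge1-\varepsilon$ as soon as $L\le\Delta_0^2\varepsilon^2/4$. By (6), this takes $O(1)$ steps.

For an interior class, apply Theorem 2 with $\ell=r^2/16$ and a fixed spread fit. Its hypotheses hold for small $\eta$ and all large $N$. □

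## C Proofs for Random Tasks

Let $X_j=(f_1(v_j),\dots,f_m(v_j))\in\mathbb R^m$. Put $y=X_k$ and $\bar X=\frac1K\sum_jX_j$, and let $\rho$ bound the density of $\nu$. We write w.h.p. for "with probability tending to one".

By exponential integrability, w.h.p. all labels have absolute value at most $\log K$. Divide the labels by $2\log K$ and multiply $\eta$ by $4\log^2K$, which leaves the trajectory unchanged. Assumption 1(i) then holds, and
$$d_j=\frac{\|X_j-y\|}{2\sqrt m\log K},\qquad h=\frac{4\eta\log^2K}K,\qquad\ell=\frac1{4K\log^2K}.$$
A union bound on the first coordinate shows that, w.h.p., $\|X_j-y\|\ge1/(K\log K)$ for all $j\ne k$. Thus $d_*\ge K^{-1-o(1)}$.

We use the following part of Theorem 1.1 of Pafis (2023), whose hypotheses are implied by Assumption 2.

> Fix $\epsilon>0$. Let $n\to\infty$ and $M\ge e^{(1+\epsilon)\kappa n}$. Then a point drawn from $\nu^{\otimes n}$ lies w.h.p. in the convex hull of $M$ further independent points with the same law.

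### C.1 A spread fit of small variance

**Lemma 4.** *W.h.p., class $k$ is interior with radius $r\ge K^{-o(1)}$, and it has a $\theta$-spread fit with $\theta=K^{-o(1)}$ and $\Psi(c^\circ)\le20K^{-1+\gamma/2}e^{\kappa m}$.*

*Proof.* Let $M=\lceil K^{\gamma/2}e^{\kappa m}\rceil=o(K)$. Form $J=\lfloor(K-1)/M\rfloor$ disjoint blocks of $M$ classes other than $k$.

Put $n=\max\{m,\lceil\sqrt{\log K}\rceil\}$. For large $K$ we have $\log M\ge(1+\gamma/4)\kappa n$. Append $n-m$ independent coordinates, apply the cited theorem, and project back. This shows that the convex hull $H$ of a given block contains $y$ w.h.p.

Let $\omega=(\log K)^{-2}$. Call the block *good* if $H$ contains all $2m$ points $y\pm\omega e_i$. Condition on $H$ and on all coordinates of $y$ except the $i$th. If $y\in H$ and $y+\omega e_i\notin H$, then convexity confines $y_i$ to an interval of length $\omega$. This has probability at most $\rho\omega$, and the same holds for the other sign. Since $2m\rho\omega\to0$, a given block is good w.h.p. By Markov's inequality, w.h.p. at least $J/2$ blocks are good.

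The hull of a good block contains the ball of radius $\omega/\sqrt m$ around $y$. This gives the bound on $r$.

Put $\theta=\omega/(4m\log K)$. The point $y+\frac\theta{1-\theta}(y-\bar X)$ lies in this ball. Represent it as a convex combination within each good block, and let $c'$ be the average of these representations. Their supports are disjoint, so $\|c'\|_2^2\le2/J$. Then
$$c^\circ=\frac\theta K\mathbf 1+(1-\theta)c'$$
is a $\theta$-spread fit. For large $K$, it satisfies $\Psi(c^\circ)\le\|c^\circ\|_2^2\le2/K+4/J\le10M/K$. □

### C.2 A lower bound on the variance

**Lemma 5.** *W.h.p., $\psi\ge K^{-1-o(1)}e^{\kappa m}$ if $m\ge2$, and $\psi\ge K^{-2-o(1)}$ if $m=1$.*

*Proof.* For $u\in\mathbb R^m$, put $U_j=e^{\langle u,X_j-y\rangle}$. Let $c\in\mathcal C$ have $c_k=0$. Then $\sum_jc_j\log U_j=0$, so Jensen's inequality and Cauchy–Schwarz give
$$1\le\Big(\sum_jc_jU_j^{1/2}\Big)^2\le\Psi(c)\sum_{j\ne k}\frac{U_j}{d_j^2}. \tag{14}$$

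Suppose first that $m\ge2\log K/\log\log K$. The probability that some $X_j$ with $j\neq k$ lies within $1/\log K$ of $y$ is at most $K(2\rho/\log K)^m\to0$. So w.h.p. $d_*\ge K^{-o(1)}$. Choose $u$, depending only on $y$, such that
$$\mathbb E[U_j\mid y]\le2\exp\Big(-\sum_i\Lambda^*(y_i)\Big).$$
By the law of large numbers, the sum in the exponent is $\kappa m+o(\log K)$ w.h.p. Markov's inequality now gives $\sum_{j\neq k}U_j\le K^{1+o(1)}e^{-\kappa m}$ w.h.p., and (14) proves the claim.

For smaller $m$ we have $e^{\kappa m}=K^{o(1)}$, and we take $u=0$. Put $V_j=\min\{\|X_j-y\|^{-2},K^2\log^2K\}$. W.h.p. the truncation is inactive for all $j\ne k$.

If $m\ge2$, the first two coordinates give $\mathbb P(V_j>v)\le4\rho^2/v$, so $\mathbb EV_j=O(\log K)$. If $m=1$, then $\mathbb P(V_j>v)\le2\rho/\sqrt v$, so $\mathbb EV_j=O(K\log K)$. Markov's inequality and (14) finish the proof. □

### C.3 Proof of Theorem 3

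Work on the events above.

**(a)** We have $h\le K^{-1/2+o(1)}$. If $N\ge K^3$, then $\zeta\le K^{-1/2+o(1)}$, $N\ge64/d_*^2$ and $\ell\ge N^{-1/2}$. So Theorem 2(a) applies. For large $K$, Lemma 4 gives
$$\frac2{\theta K}\le K^{-1+\gamma},\qquad\frac{N\theta^2}{Ch\Psi(c^\circ)}\ge K^{-\gamma/2-o(1)}\mathcal T\ge K^{-\gamma}\mathcal T .$$

**(b)** Take $\varepsilon=K^{-1/3}$. If $N\ge K^{11}$, then $\zeta\le K^{-9/2+o(1)}$, whereas $r\,d_*^2\theta^4\varepsilon/K^2\ge K^{-13/3-o(1)}$. Also $\ell\le r^2/16$. So Theorem 2(b) applies, and it bounds the delay by $K^{o(1)}N/(h\psi)$. Lemma 5 gives both stated bounds.

**(c)** The claim about (a) is immediate, since $T_{\rm fit}\ge0$. For (b), it suffices to find a radius $r\geq K^{-o(1)}$ with $L_0\le r^2/16$. We can then apply Theorem 2(b) at the level $r^2/16$, for which the fitting time is zero.

Condition on $y$ and put $R_0=4\|y\|+4$. W.h.p. $\|y\|^2=m+o(\log K)$, so $(R_0+2)^2/2\le(0.8+o(1))\log K$. Let $\varphi$ be the standard normal density. For a fixed unit vector $u$, the probability that no $j\neq k$ has $\langle u,X_j\rangle\ge R_0+1$ is at most
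$$\exp\big(-(K-1)\varphi(R_0+2)\big)\le\exp(-K^{0.1}).$$
Take a union bound over a net of the unit sphere of mesh $1/(\sqrt m\log K)$, which has $e^{O(\log K\log\log K)}$ points. Since every $\|X_j\|\le\sqrt m\log K$, w.h.p. the hull of $\{X_j:j\ne k\}$ has support function at least $R_0$ in every direction. It therefore contains the ball of radius $3\|y\|+4$ around $y$.

Let $r$ be the corresponding radius after rescaling. W.h.p. $\|y-\bar X\|\le\|y\|+1$, so $\|\mu(\pi^{(0)})\|\le r/3$. At initialization $W=1$, and (3) gives
$$L_0\le\frac12\Big(\frac{r^2}9+\frac1N\Big)\le\frac{r^2}{16}. \qquad\square$$
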